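# Optimal Cost of Nonlinear Static Output Feedback for Discrete-time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well a memoryless policy, not required to be linear, can control a discrete-time linear system with hidden states and quadratic cost. The plant is controllable and observable, has no process noise, and starts from a density with finite second moments. We show that static policies match the optimal cost of history-dependent policies for every such density if and only if one of two conditions holds: the optimal state feedback is a function of the output, or the input can move a combination of the next outputs that the hidden state cannot. For generic plants, this happens exactly when more than half of the states are measured. The optimal static cost then has a closed form. It is approached by piecewise affine policies that are globally exponentially stabilizing and tolerate small relative measurement errors. We then add Gaussian sensor noise of level $\varepsilon$, for a Gaussian initial state and a fixed horizon with the Riccati terminal cost. For generic plants above the threshold, the loss from having no memory is of order $\varepsilon^{2r/(r+q+2)}$ up to a logarithmic factor, where $r$ and $q$ are explicit ranks. A ReLU network with $O(\log(1/\varepsilon))$ units attains this order.

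## I. Introduction

Reinforcement learning (RL) algorithms such as DDPG [1] and SAC [2] train a network that maps the current observation to an action. When part of the state is hidden, this network is a nonlinear static output feedback (SOF). In finite partially observed problems, memoryless policies can be far from optimal [3]. It is natural to ask how much they lose in linear quadratic control, the usual benchmark for the theory of these algorithms.

That theory has concentrated on linear gains. Policy gradient converges globally for the linear quadratic regulator (LQR) [4], but for SOF, whose optimality conditions go back to [5], the guarantees are local [6]–[8]. Duan *et al.* [7] proved convergence to stationary gains in discrete time, with a linear rate near nondegenerate minima. They also observed that these gains depend on the initial distribution, unless they reproduce the state-feedback optimum. Even deciding whether a stabilizing gain exists is NP-hard [9], [10]. These results, and the recent comparison of memoryless and history-dependent control in [11], leave open whether the loss in performance comes from the lack of memory or from linearity.

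Nonlinear laws are known to help when information is restricted. Witsenhausen's example [12] shows that an action can serve as a signal. Bismut [13] and Sandell and Athans [14] hid information in the low-order digits of actions that are observed exactly. Quantized signaling and its limits were studied in [15], [16], and memory stored in the environment appears in RL in [17]. For static feedback, linear time-varying gains can steer the state to zero [18], and a ReLU law beats all admissible linear gains in a constrained scalar example [19].

We borrow the signaling idea from this literature. In our problem, however, one time-invariant map must write and read every message, without access to a clock or to past inputs. To our knowledge, the optimal value of this problem has not been determined before. For controllable and observable plants without process noise, the contributions are as follows.

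1. Under a rank condition, static policies approach the optimal history-dependent cost for every initial density with finite second moments. The policies are globally exponentially stabilizing, even if no linear gain is, and they tolerate small relative measurement errors.
2. The rank condition is also necessary, unless the LQR gain is a function of the output. When both fail, memory gives a strict improvement for almost every Gaussian initial covariance. For generic plants with $n$ states and $d$ outputs, the threshold is $d>n/2$.
3. For generic plants above the threshold, a Gaussian initial state, and a fixed horizon with the Riccati terminal cost, we find the exact exponent with which Gaussian sensor noise makes memory valuable. A ReLU network of logarithmic size achieves it.

Section II states the problem. Section III derives the properties of the cost and the plant that we need. Section IV proves the main results, and Section V concludes.

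**Notation:** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the maximum norm, and $\|u\|_H^2=u^\top Hu$. Floors act entrywise, and $\mathbf 1$ is the vector of ones. We write $f\lesssim g$ or $f=O(g)$ when $\|f\|\le ag$ for a constant $a$ that depends only on the problem data, unless stated otherwise.

## II. Preliminaries

Consider the system
$$
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t, \tag{1}
$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^d$. Throughout, $(A,B)$ is controllable, $(C,A)$ is observable, and $C$ has full row rank $d<n$. The cost is
$$
J=\mathbb E\sum_{t=0}^\infty\big(x_t^\top Qx_t+u_t^\top Ru_t\big),\qquad Q\succ0,\ R\succ0. \tag{2}
$$
The initial state has a distribution $\mathcal D$ with a density and finite second moments, and $X_0=\mathbb Ex_0x_0^\top$.

Let $\xi_0,\xi_1,\dots$ be i.i.d. random seeds, independent of everything else. We compare three classes of Borel policies:

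- *causal* policies, where $u_t$ is a function of $y_0,\dots,y_t$ and $\xi_0,\dots,\xi_t$;
- *static* policies $u_t=\pi(y_t,\xi_t)$, with one map $\pi$ for all $t$;
- *linear* policies $u_t=-Ky_t$.

The infima of $J$ over these classes are $J_{\rm dyn}\le J_{\rm stat}\le J_{\rm lin}$. Our lower bounds allow randomization, while the policies we construct are deterministic.

Choose coordinates $x=(y,h)$ in which $C=[I_d\ \ 0]$. Then $h$ is the hidden state, and
$$
\begin{aligned}
y_{t+1}&=A_{11}y_t+A_{12}h_t+B_1u_t,\\
h_{t+1}&=A_{21}y_t+A_{22}h_t+B_2u_t.
\end{aligned} \tag{3}
$$
Observability implies $A_{12}\ne0$. Let $P\succ0$ be the stabilizing solution of the Riccati equation of the state-feedback LQR. Put $H=R+B^\top PB$ and
$$
K_s=H^{-1}B^\top PA=[K_1\ \ K_2],
$$
partitioned according to $(y,h)$.

Two integers govern the results:
$$
q=\operatorname{rank}K_2,\qquad r=\operatorname{rank}[A_{12}\ \ B_1]-\operatorname{rank}A_{12}. \tag{4}
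$$
Neither depends on the choice of coordinates. The first counts the hidden directions that the optimal state feedback uses, so $q=0$ if and only if $K_s=KC$ for some $K$. The second counts the combinations of the next output that the input can move and the hidden state cannot.

When $\mathcal D=\mathcal N(0,X_0)$, we define $\Theta$ and $\Sigma\succ0$ by $\mathbb E[h_0|y_0]=\Theta y_0$ and $\Sigma=\operatorname{Cov}(h_0|y_0)$. We also put
$$
F=-(K_1+K_2\Theta),\qquad A_F=A+BFC.
$$

## III. Cost and Plant Properties

### A. The Optimal Causal Cost

The first lemma is the usual separation principle. Define
$$
z_t=CA^tx_0,\qquad e_t=A^t\big(x_0-\mathbb E[x_0|z_0,\dots,z_t]\big),\qquad \hat x_t=x_t-e_t .
$$
The variables $z_t$ and $e_t$ do not depend on the policy.

**Lemma 1 (Cost decomposition).** *Every causal policy with finite cost satisfies*
$$
J=J^*+\sum_{t=0}^\infty\mathbb E\|u_t+K_s\hat x_t\|_H^2,\qquad
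J^*:=\operatorname{Tr}(PX_0)+\sum_{t=0}^{n-2}\mathbb E\|K_se_t\|_H^2. \tag{5}
$$
*Moreover, $J_{\rm dyn}=J^*$.*

*Proof.* The Riccati equation gives
$$
x_t^\top Qx_t+u_t^\top Ru_t+x_{t+1}^\top Px_{t+1}-x_t^\top Px_t=\|u_t+K_sx_t\|_H^2. \tag{6}
$$
Finite cost implies $\mathbb E\|x_t\|^2\to0$, so $J=\operatorname{Tr}(PX_0)+\sum_t\mathbb E\|u_t+K_sx_t\|_H^2$.

The difference $x_t-A^tx_0$ is a linear function of the earlier inputs. By induction, the outputs and seeds up to time $t$ generate the same $\sigma$-field as $z_0,\dots,z_t$ and those seeds. The vector $u_t+K_s\hat x_t$ is measurable for this field, and $e_t$ has conditional mean zero. Observability gives $e_t=0$ for $t\ge n-1$. This proves (5). Finally, the policy $u_t=-K_s\hat x_t$ is causal, and it has finite cost because it equals $-K_sx_t$ from time $n-1$ on. ∎

We will emulate a controller with finite memory. A *window controller* has a memory $\mu_t\in\mathbb R^{(n-1)(d+m)}$ and a counter $\tau_t\in\{0,\dots,n-1\}$, and follows
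$$
u_t=g_{\tau_t}(\mu_t,y_t),\qquad \mu_{t+1}=S(\mu_t,y_t,u_t),\qquad \tau_{t+1}=\min(\tau_t+1,n-1). \tag{7}
$$
Here $S$ is the linear shift that stores the last $n-1$ output–input pairs. By observability, there is a linear map $\mathcal O$ with $x_t=\mathcal O(\mu_t,y_t)$ whenever $\mu_t$ holds the true past data. We always take $g_{n-1}=-K_s\mathcal O$. The other maps $g_\tau$ are required to be continuous, piecewise affine with finitely many pieces, and zero at the origin.

**Lemma 2 (Window controllers).** *For every $\kappa>0$, some window controller started at $(\mu_0,\tau_0)=(0,0)$ has cost at most $J^*+\kappa$.*

*Proof.* For $t\le n-2$, the pair $(\mu_t,y_t)$ determines $z_0,\dots,z_t$ and $x_t-A^tx_0$ linearly. Define $g_t$ by
$$
u_t=-K_s\big(x_t-A^tx_0+A^t\varphi_t(z_0,\dots,z_t)\big),
$$
where $\varphi_t$ is continuous, piecewise affine, compactly supported, and zero at the origin. The law of $(z_0,\dots,z_t)$ has no atom at the origin, so such functions approximate $\mathbb E[x_0|z_0,\dots,z_t]$ arbitrarily well in $L^2$. The terms of (5) with $t\le n-2$ can therefore be made arbitrarily small, and the later terms vanish. ∎

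In the Gaussian case, the optimal causal policy starts with $u_0^*=Fy_0$. Write $y_1^*$ and $u_1^*$ for its next output and action.

**Lemma 3 (Change of gain).** *Let $\mathcal D=\mathcal N(0,X_0)$. If*
$$
K_2(A_{22}-\Theta A_{12})\Sigma A_{12}^\top\ne0, \tag{8}
$$
*then $u_1^*-Fy_1^*$ is not almost surely zero. If $q\ge1$, condition (8) holds for almost every $X_0\succ0$.*

*Proof.* Along the optimal trajectory,
$$
u_1^*-Fy_1^*=-K_2\,\mathbb E[h_1-\Theta y_1^*\,|\,z_0,z_1].
$$
The vector $A_{12}(h_0-\Theta y_0)$ is a function of $(z_0,z_1)$ and is independent of $y_0$. By (3), the covariance of $u_1^*-Fy_1^*$ with this vector is the negative of the matrix in (8). This proves the first claim.

The triple $(\operatorname{Cov}y_0,\Theta,\Sigma)$ gives smooth coordinates on the positive definite cone. If $K_2\ne0$, the linear map $\Theta\mapsto K_2\Theta A_{12}\Sigma A_{12}^\top$ is nonzero for every $\Sigma\succ0$. Hence (8) fails only for $\Theta$ in a proper affine subspace, possibly empty. ∎

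### B. Information Carried by the Next Output

**Lemma 4 (Writing and reconstruction).**

*(i) If $r\ge1$, there are $N\in\mathbb R^{r\times d}$ and $W\in\mathbb R^{m\times r}$ with $NA_{12}=0$ and $NB_1W=I_r$. In particular,*
$$
Ny_{t+1}=\ell(y_t,u_t),\qquad \ell(y,u):=N(A_{11}y+B_1u). \tag{9}
$$

*(ii) If $A_{12}$ has a left inverse $A_{12}^+$, define*
$$
\zeta(y,u)=A_{21}y+B_2u-A_{22}A_{12}^+(A_{11}y+B_1u),\qquad K'=K_1+K_2A_{22}A_{12}^+ .
$$
*Then*
$$
h_{t+1}=A_{22}A_{12}^+y_{t+1}+\zeta(y_t,u_t),\qquad K_sx_{t+1}=K'y_{t+1}+K_2\zeta(y_t,u_t). \tag{10}
$$

*Proof.* The image of $B_1$ in $\mathbb R^d/\operatorname{range}A_{12}$ has dimension $r$, which gives (i). For (ii), solve the first equation of (3) for $h_t$ and substitute into the second. ∎

By (9), a policy can set $Ny_{t+1}$ to any desired value without knowing $h_t$. By (10), when $A_{12}$ is injective, only the $q$-dimensional vector $K_2\zeta(y_t,u_t)$ has to be remembered.

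**Lemma 5 (Generic ranks).** *Fix $Q$, $R$ and $X_0\succ0$. For almost every triple $(A,B,C)$,*
$$
\operatorname{rank}A_{12}=\min(d,n-d),\qquad r=\min\big(m,\max(2d-n,0)\big),\qquad q=\min(m,n-d),
$$
*and $A_F$ is invertible.*

The proof is in Appendix B.

## IV. Optimality Analysis

### A. Attaining the Optimal Causal Cost

**Theorem 1.** *Suppose $r\ge1$. Then $J_{\rm stat}=J_{\rm dyn}$ for every $\mathcal D$. More precisely, for every $\kappa>0$ there are a deterministic static policy $\pi$, affine on each of countably many polyhedral pieces, and constants $\varepsilon>0$, $a>0$ and $\gamma\in(0,1)$ with the following property. If $u_t=\pi(y_t+v_t)$ with arbitrary errors $\|v_t\|\le\varepsilon\|x_t\|$, then*
$$
\|x_t\|\le a\gamma^t\|x_0\|\quad\text{for all }x_0\text{ and }t,\qquad\text{and}\qquad J\le J^*+\kappa .
$$

*Proof.* Keep one row of $N$ and the matching column of $W$, so that $Ny$ is a scalar. Fix a window controller with cost at most $J^*+\kappa/3$. We choose small parameters $\eta$, $\nu$ and $\varepsilon$, in this order. Implicit constants may depend on the window controller, but not on these parameters.

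*Step 1: the policy.* For a pair $(\mu,y)$, put $\sigma=\|(\mu,y)\|_\infty$. Choose $\Lambda\ge1$ such that $|\ell(y,\bar u)|$ and $\|S(\mu,y,\bar u)\|$ are at most $\Lambda\sigma$ whenever $\bar u=g_\tau(\mu,y)$.

Let $\mathcal M$ be a finite $\eta$-net inside the ball of radius $\Lambda$ in the memory space. For each $\bar\mu\in\mathcal M$ and each counter value $\tau$, choose a finite set $\mathcal S(\bar\mu,\tau)\subset[-\Lambda,\Lambda]\setminus\{0\}$ that is $\eta$-dense in $[-\Lambda,\Lambda]$. By choosing the points one at a time, we can arrange that all the numbers
$$
2^js,\qquad j\in\mathbb Z,\quad s\in\mathcal S(\bar\mu,\tau),
$$
are distinct, across all $j$, $s$, $\bar\mu$ and $\tau$. We call them *codewords*. The codeword $2^js$ carries the message $(2^j\bar\mu,\tau)$. The geometric spacing follows logarithmic quantizers [20]. Let $s_{\min}\le\eta$ be the smallest value of $|s|$.

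Surround each codeword $2^js$ by the closed interval of half-width $\nu2^j|s|$. There are only finitely many codewords up to doubling, so these intervals are disjoint for small $\nu\le1/2$. On an observation $y$, the policy acts as follows.

1. If $Ny$ lies in the interval of a codeword, let $(\mu,\tau)$ be its message. Otherwise let $(\mu,\tau)=(0,0)$.
2. Put $\bar u=g_\tau(\mu,y)$ and $\tau^+=\min(\tau+1,n-1)$. If $\sigma=0$, return $u=0$.
3. Choose $j$ with $2^{j-1}<\sigma\le2^j$. Let $\bar\mu\in\mathcal M$ be nearest to $2^{-j}S(\mu,y,\bar u)$, and let $s\in\mathcal S(\bar\mu,\tau^+)$ be nearest to $2^{-j}\ell(y,\bar u)$. Break ties in a fixed order.
4. Return $u=\bar u+W\big(2^js-\ell(y,\bar u)\big)$.

This map is affine on countably many polyhedral pieces. It satisfies $u-\bar u=O(\eta\sigma)$ and, when $\sigma>0$, $\ell(y,u)=2^js$. The decoded memory obeys
$$
\|\mu\|\le a_\eta|Ny|,\qquad a_\eta:=2\Lambda/s_{\min}. \tag{11}
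$$

*Step 2: emulation.* Put $\tilde y_t=y_t+v_t$. Let $(\mu_t,\tau_t)$ be decoded from $\tilde y_t$, and put $\sigma_t=\|(\mu_t,\tilde y_t)\|_\infty$ and $\chi_t=(x_t,\mu_t)$. Let $\Phi_\tau$ be the map on $(x,\mu)$ defined by (1) and (7) at counter value $\tau$. A trajectory that reaches $\chi_t=0$ stays there, so we consider only the times before this happens.

We have $\|x_{t+1}\|\lesssim\|\chi_t\|$. By (9), $N\tilde y_{t+1}$ differs from the codeword written at time $t$ by at most $a_0\varepsilon\|\chi_t\|$, for a constant $a_0\ge1$. When $\sigma_t=0$, the same bound holds with $0$ in place of the codeword. The codeword has modulus at least $s_{\min}\sigma_t$.

Put $\varepsilon_1=a_0\varepsilon/(\nu s_{\min})\ge\varepsilon$, and call step $t$ *faint* if $\sigma_t<\varepsilon_1\|\chi_t\|$. The message of a step that is not faint is decoded correctly.

Take $\varepsilon$ so small that $a_\eta\varepsilon_1\le\eta$. At a faint step, the intended next memory is $O(\sigma_t)=O(\eta\|\chi_t\|)$. By (11), the decoded memory is
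$$
O\big(a_\eta(\sigma_t+\varepsilon\|\chi_t\|)\big)=O(\eta\|\chi_t\|)
$$
as well. Therefore, at every step,
$$
\chi_{t+1}=\Phi_{\tau_t}(\chi_t)+O(\eta\|\chi_t\|), \tag{12}
$$
and the counter is updated as in (7) unless the step is faint.

*Step 3: stability.* For $t\ge n-1$, put $M_t=\max_{t-n<i<t}\|\chi_i\|$. By (12), $\mu_t$ holds the true past data up to an error $O(\eta M_t)$. Hence
$$
x_t=\mathcal O(\mu_t,y_t)+O(\eta M_t).
$$
If step $t$ is faint, then $(\mu_t,y_t)=O(\eta\|\chi_t\|)=O(\eta M_t)$, and so $\|\chi_t\|\lesssim\eta M_t$.

Let $t_*$ be the first faint step with $t_*\ge n-1$, or $\infty$ if there is none. The counter equals $n-1$ for $2n-2\le t<t_*$. For small $\eta$, Lemma 6 in Appendix A gives $\|\chi_t\|\lesssim\gamma^t\|\chi_0\|$ for $t\le t_*$. If $t_*$ is finite, the previous paragraph then gives
$$
\|\chi_{t_*}\|\lesssim\eta\gamma^{t_*}\|\chi_0\|. \tag{13}
$$
For small $\eta$, this is at most $\gamma^{t_*}\|\chi_0\|$. Restarting the argument at $t_*$, and at each later time of this kind, yields
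$$
\|\chi_t\|\lesssim\gamma^t\|\chi_0\|\lesssim a_\eta\gamma^t\|x_0\|\qquad\text{for all }t. \tag{14}
$$
This proves the stability claim.

*Step 4: cost.* Let $\Omega_\nu$ be the event that $|Ny_0|<\nu\|x_0\|$, or that $Ny_0$ is within relative distance $2\nu$ of a codeword. The codewords form a countable closed subset of $\mathbb R\setminus\{0\}$, and $Ny_0$ has a density. Hence $\mathbb P(\Omega_\nu)\to0$ as $\nu\to0$.

Work outside $\Omega_\nu$, with $\varepsilon$ small in terms of $\eta$ and $\nu$. Then $(\mu_0,\tau_0)=(0,0)$ and $\sigma_0\gtrsim\nu\|x_0\|$. After a step that is not faint,
$$
\sigma_{t+1}\gtrsim|N\tilde y_{t+1}|\ge s_{\min}\sigma_t/2 .
$$
Since $\|\chi_t\|\lesssim\|x_0\|$, none of the steps $0,\dots,n-2$ is faint once $\varepsilon$ is small enough.

By Lemma 6, the trajectory stays within $O(\eta\gamma^t\|x_0\|)$ of that of the exact window controller up to time $t_*$. From $t_*$ on, both trajectories are $O(\eta\gamma^t\|x_0\|)$, by (13) and the restart argument. The same bounds hold for the inputs. Thus the two costs differ by $O(\eta\|x_0\|^2)$.

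On $\Omega_\nu$, the cost is $O(a_\eta^2\|x_0\|^2)$ by (14). Altogether,
$$
J\le J^*+\kappa/3+O(\eta)+O\big(a_\eta^2\,\mathbb E[\|x_0\|^2\mathbf 1_{\Omega_\nu}]\big).
$$
Choose $\eta$, then $\nu$, then $\varepsilon$ to obtain $J\le J^*+\kappa$. ∎

The theorem needs only one writable direction, however many states are hidden, and it does not need a stabilizing linear gain. For example, take
$$
x^{(1)}_{t+1}=u_t,\qquad x^{(2)}_{t+1}=x^{(3)}_t,\qquad x^{(3)}_{t+1}=x^{(1)}_t+4x^{(3)}_t,\qquad y=(x^{(1)},x^{(2)}).
$$
The law $u=k_1x^{(1)}+k_2x^{(2)}$ gives the characteristic polynomial $z^3-(4+k_1)z^2+4k_1z-k_2$. Stability would require both $|4+k_1|<3$ and $|4k_1|<3$, which is impossible. Thus $J_{\rm lin}=\infty$. Since $r=1$, we nevertheless have $J_{\rm stat}=J^*<\infty$.

### B. Influence of the Initial Distribution

We next show that the rank condition cannot be removed.

**Theorem 2.** *Let $q\ge1$ and $\mathcal D=\mathcal N(0,X_0)$, where $X_0$ satisfies (8), as almost every $X_0\succ0$ does. Then $J_{\rm lin}>J_{\rm dyn}$. If also $r=0$, then $J_{\rm stat}>J_{\rm dyn}$.*

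*Proof.* Suppose that static policies $\pi_k$ have costs tending to $J^*$. Put $\delta_k=\pi_k(y_0,\xi_0)-Fy_0$. Under $\pi_k$, the next output is $y_1=y_1^*+B_1\delta_k$, and $\hat x_1$ differs from its optimal value by $B\delta_k$. By (5),
$$
\delta_k\to0,\qquad \pi_k(y_1,\xi_1)-u_1^*\to0\qquad\text{in }L^2. \tag{15}
$$
If the policies are linear, their gain matrices converge to $F$, and (15) gives $u_1^*=Fy_1^*$. This contradicts Lemma 3 and proves the first claim.

Now let $r=0$. Then $B_1=A_{12}\Xi$ for some matrix $\Xi$, and
$$
y_1=(A_{11}+B_1F)y_0+A_{12}(h_0+\Xi\delta_k).
$$
Given $(y_0,\xi_0)$, the vector $\delta_k$ is fixed and $h_0$ has law $\mathcal N(\Theta y_0,\Sigma)$. The relative entropy of the law of $(y_0,\xi_0,h_0+\Xi\delta_k)$ with respect to that of $(y_0,\xi_0,h_0)$ is therefore $\frac12\mathbb E\|\Xi\delta_k\|_{\Sigma^{-1}}^2$, which tends to zero. By Pinsker's inequality, the law of $(y_0,y_1,\xi_1)$ converges in total variation to that of $(y_0,y_1^*,\xi_1)$.

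Write $u_1^*=L_0y_0+L_1y_1^*$. By (15), $\pi_k(y_1,\xi_1)-L_0y_0-L_1y_1\to0$ in probability. Convergence in total variation lets us replace $y_1$ by $y_1^*$, so
$$
\pi_k(y_1^*,\xi_1)\to u_1^*\quad\text{in probability}. \tag{16}
$$

The Gaussian vector $y_1^*$ is nondegenerate. Otherwise some $w\ne0$ would satisfy $w^\top A_{12}=0$ and $w^\top(A_{11}+B_1F)=0$. Since $B_1=A_{12}\Xi$, this would give $w^\top C[A\ \ B]=0$, contrary to controllability.

The law of $(y_1^*,\xi_1)$ is thus absolutely continuous with respect to that of $(y_0,\xi_0)$. Hence $\delta_k\to0$ implies $\pi_k(y_1^*,\xi_1)\to Fy_1^*$ in probability. With (16), this again gives $u_1^*=Fy_1^*$, a contradiction. ∎

**Corollary 1.** *The equality $J_{\rm stat}=J_{\rm dyn}$ holds for every $\mathcal D$ if and only if $q=0$ or $r\ge1$. For almost every triple $(A,B,C)$, this is equivalent to $d>n/2$, and in that case*
$$
J_{\rm stat}=\operatorname{Tr}(PX_0)+\mathbb E\big\|K_2\big(h_0-\mathbb E[h_0|y_0]\big)\big\|_H^2. \tag{17}
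$$

*Proof.* If $q=0$, the linear policy $u=-K_1y$ is the optimal state feedback. The other cases are covered by Theorems 1 and 2. The generic statement follows from Lemma 5. For generic plants with $d>n/2$, the matrix $A_{12}$ is injective, so $e_t=0$ for $t\ge1$ and (5) reduces to (17). ∎

The case $q=0$ is the exception identified in [7, Proposition 1]. Outside it, linear gains lose a positive amount for almost every Gaussian initial distribution. When $r\ge1$, all of this loss is due to linearity. In (17), the only remaining cost of partial observation is the uncertainty about the hidden state at the first step.

### C. Influence of Sensor Noise

Theorem 1 tolerates small errors, but it does not say how performance degrades with their size. Suppose now that policies observe
$$
\tilde y_t=y_t+\varepsilon v_t,
$$
where the $v_t$ are independent standard Gaussian vectors, independent of $x_0$ and the seeds. Persistent noise can make (2) infinite, so we use a fixed horizon $T\ge2$ with the Riccati terminal cost:
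$$
J_T=\mathbb E\Big[\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+x_T^\top Px_T\Big].
$$
Let $\Delta_T(\varepsilon)$ be the infimum of $J_T$ over static policies minus its infimum over causal policies. Implicit constants may now depend on $T$.

**Theorem 3.** *Let $\mathcal D=\mathcal N(0,X_0)$. Suppose that $r,q\ge1$, that $A_{12}$ has full column rank, and that $A_F$ is invertible. Put*
$$
\alpha=\frac{2r}{r+q+2}.
$$
*There are constants $a_1,a_2>0$ such that, for all small $\varepsilon>0$,*
$$
a_1\varepsilon^\alpha\le\Delta_T(\varepsilon)\le a_2\,\varepsilon^\alpha\log^4(1/\varepsilon).
$$
*The upper bound is achieved by a deterministic ReLU network with $O(\log(1/\varepsilon))$ units.*

By Lemma 5, the hypotheses hold for almost every plant with $d>n/2$. For such plants with a single input, $\alpha=1/2$.

*Proof.* Here $J^*=\operatorname{Tr}(PX_0)+\operatorname{Tr}(K_2^\top HK_2\Sigma)$. The vector $h_0-\Theta y_0$ is independent of $(y_0,v_0,\xi_0)$. By (6), every causal policy with finite $J_T$ therefore has excess cost
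$$
G:=J_T-J^*=\mathbb E\|u_0-Fy_0\|_H^2+\sum_{t=1}^{T-1}\mathbb E\|u_t+K_sx_t\|_H^2. \tag{18}
$$
By (10), the causal policy $u_0=F\tilde y_0$, $u_{t+1}=-K'\tilde y_{t+1}-K_2\zeta(\tilde y_t,u_t)$ has $G=O(\varepsilon^2)$. Since $\alpha<2$, it suffices to bound the infimum of $G$ over static policies.

*Step 1: a necessary event.* The lower bound is a volume argument, in the spirit of the sphere-packing bounds in [16]. Fix a static policy and put $\sigma=\sqrt G+\varepsilon$. We may assume that $\sigma$ is below a small constant, since otherwise there is nothing to prove. Define
$$
\delta=u_0-Fy_0,\qquad \bar x=A_Fx_0=(\bar y,\bar h).
$$
Then $x_1=\bar x+B\delta$ and $\tilde y_1=\bar y+B_1\delta+\varepsilon v_1$.

By (18), both $\delta$ and $u_1+K_s\bar x$ have second moment $O(\sigma^2)$. The vector $K_s\bar x+F\bar y=K_2(\bar h-\Theta\bar y)$ is a nonzero Gaussian, because $A_F$ is invertible and $K_2\ne0$. Hence, for a constant $M$ independent of the policy, the event $\Omega$ defined by
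$$
\|\delta\|\le M\sigma,\quad \|u_1+K_s\bar x\|\le M\sigma,\quad \|x_0\|\le M,\quad \|v_1\|\le M,\quad \|K_s\bar x+F\bar y\|\ge1/M
$$
has probability at least $1/2$.

On $\Omega$ we have $\tilde y_1-\bar y=O(\sigma)$. So, for a constant $M'$, the observation $\tilde y_1$ lies in the set
$$
\mathcal Y(\xi_1)=\big\{y:\ \|y\|\le M',\ \ \|\pi(y,\xi_1)-Fy\|\ge1/(2M)\big\}.
$$
The same map $\pi$ is used at time zero, and the density of $\tilde y_0$ is bounded below on the ball of radius $M'$. Consequently,
$$
\mathbb E\operatorname{vol}\mathcal Y(\xi_1)\lesssim\mathbb E\|\pi(\tilde y_0,\xi_0)-F\tilde y_0\|^2\lesssim\sigma^2. \tag{19}
$$

*Step 2: counting volume.* Let $N_0\in\mathbb R^{(2d-n)\times d}$ have kernel equal to $\operatorname{range}A_{12}$. Then $N_0B_1$ has rank $r$. Consider the linear map
$$
\Psi y_0=\big(N_0(A_{11}+B_1F)y_0,\ \zeta(y_0,Fy_0)\big)\in\mathbb R^{2d-n}\times\mathbb R^{n-d}.
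$$
It is invertible. Indeed, if $\Psi y_0=0$, we can choose $h_0$ so that $\bar y=0$. Then (10) gives $\bar h=0$, so $A_Fx_0=0$ and $y_0=0$.

Condition on $(v_0,\xi_0,\xi_1)$, so that $\delta$ is a function of $y_0$. For $y\in\mathbb R^d$, let $\mathcal X_y$ be the set of initial states with
$$
\|x_0\|\le M,\quad \|\delta\|\le M\sigma,\quad \|\bar y+B_1\delta-y\|\le M\varepsilon,\quad \|\pi(y,\xi_1)+K_s\bar x\|\le M\sigma .
$$
On $\Omega$ we have $x_0\in\mathcal X_{\tilde y_1}$. Membership in $\mathcal X_y$ imposes three restrictions.

- The first component of $\Psi y_0$ is $N_0\bar y$. It lies within $O(\varepsilon)$ of a fixed $r$-dimensional disk of radius $O(\sigma)$. Since $\varepsilon\le\sigma$, this set has volume $O(\sigma^r\varepsilon^{2d-n-r})$.
- The second component is bounded. By (10), its image under $K_2$ is $K_s\bar x-K'\bar y$, which lies within $O(\sigma)$ of $-\pi(y,\xi_1)-K'y$. This set has volume $O(\sigma^q)$.
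- For each $y_0$, injectivity of $A_{12}$ confines $h_0$ to a ball of radius $O(\varepsilon)$, of volume $O(\varepsilon^{n-d})$.

Thus $\mathcal X_y$ has volume $O(\sigma^{r+q}\varepsilon^{d-r})$, uniformly in $y$ and in the conditioning.

The density of $x_0$ is bounded. Given $x_0$ as well, the density of $\tilde y_1$ is at most $\varepsilon^{-d}$. Integrating over $y\in\mathcal Y(\xi_1)$ and using (19), we obtain
$$
\tfrac12\le\mathbb P(\Omega)\lesssim\varepsilon^{-d}\cdot\sigma^{r+q}\varepsilon^{d-r}\cdot\sigma^2=\sigma^{r+q+2}\varepsilon^{-r}.
$$
Hence $\sigma\gtrsim\varepsilon^{\alpha/2}$. Since $\alpha<2$, every static policy satisfies
$$
G\gtrsim\varepsilon^\alpha\qquad\text{for small }\varepsilon. \tag{20}
$$

*Step 3: a matching policy.* Put $L=\log(1/\varepsilon)$ and $\omega=\varepsilon L$, and define $\eta$, $b_0$ and $b$ by
$$
\eta^{r+q+2}=(3L)^q(4\omega)^r,\qquad b_0=\lfloor2L/\eta\rfloor+1,\qquad b=\lceil b_0^{q/r}\rceil .
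$$
For small $\varepsilon$ we have $\eta<1$, $b_0\le3L/\eta$ and $b\le2b_0^{q/r}$. Therefore
$$
(2\omega b/\eta)^r\le\eta^2,\qquad\text{and in particular}\quad 2\omega b<\eta. \tag{21}
$$

Factor $K_2=UV$, where $V$ has $q$ rows. A word $k\in\{0,\dots,b_0-1\}^q$ is the base-$b_0$ expansion of an integer less than $b^r$. Changing base converts it reversibly into a word $i\in\{0,\dots,b-1\}^r$. Let $\operatorname{clip}$ denote entrywise projection onto $[-L,L]$, and take $N$, $W$ and $\ell$ from Lemma 4. On an observation $y$, the policy acts as follows.

1. Replace $y$ by $\operatorname{clip}(y)$ and compute $i=\big\lfloor(Ny-\eta\lfloor Ny/\eta\rfloor)/(2\omega)\big\rfloor$. Call $y$ *marked* if all entries of $i$ are less than $b$.
2. If $y$ is not marked, put $\bar u=Fy$. Otherwise convert $i$ back to $k$, allowing the leading digit to overflow, and put $\bar u=-K'y-U(\eta k-L\mathbf 1)$.
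3. Compute $k^+=\big\lfloor(\operatorname{clip}(V\zeta(y,\bar u))+L\mathbf 1)/\eta\big\rfloor$ and convert it to $i^+$. Put $p=\ell(y,\bar u)$ and $s=\eta\lfloor p/\eta\rfloor+\omega(2i^++\mathbf 1)$.
4. Return $u=\operatorname{clip}\big(\bar u+W(s-p)\big)$.

By (21), $\|s-p\|_\infty\le\eta$.

*Step 4: its cost.* Let $\Omega_0$ be the event that $\|x_0\|\le L^{2/3}$ and $\|v_t\|\le L^{2/3}$ for all $t<T$. Suppose that $\Omega_0$ occurs and that $\tilde y_0$ is not marked. We show by induction that no clipping occurs and that
$$
u_0=Fy_0+O(\eta),\qquad u_t=-K_sx_t+O(\eta)\quad(1\le t<T). \tag{22}
$$
The first relation holds by construction. As long as (22) holds, all clipped quantities are $O(L^{2/3})$, so clipping is inactive for small $\varepsilon$.

If $s$ is the value written at time $t$, then (9) gives
$$
N\tilde y_{t+1}=s+\varepsilon(Nv_{t+1}-NA_{11}v_t).
$$
Each entry of the error is less than $\omega$ in modulus. So $\tilde y_{t+1}$ is marked, and $k^+$ is recovered exactly. The vector $\eta k^+-L\mathbf 1$ equals $V\zeta(y_t,u_t)+O(\eta)$. Now (10) gives (22) at time $t+1$. This event therefore contributes $O(\eta^2)$ to (18).

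On any sample path, the integrand in (18) is $O(L^2+\|x_0\|^2)$. The complement of $\Omega_0$ has probability $\exp(-\Theta(L^{4/3}))$ or less, so its contribution is smaller than any power of $\varepsilon$.

It remains to treat a marked initial observation within $\Omega_0$. The marked values of $Ny$ form the periodic set $\eta\mathbb Z^r+[0,2\omega b)^r$, which occupies a fraction at most $\eta^2$ of each cell by (21). The vector $N\tilde y_0$ is Gaussian, with covariance bounded above and below. It therefore falls in this set with probability $O(\eta^2)$. Altogether,
$$
G\lesssim L^2\eta^2\lesssim\varepsilon^\alpha L^4 .
$$
Lemma 7 in Appendix A replaces this policy by a ReLU network of the stated size, with an arbitrarily small increase in $G$. ∎

The exponent reflects three demands on a cell of side $\eta$ in the $r$ writable directions. The sensor resolves about $(\eta/\varepsilon)^r$ points in the cell. About $\eta^{-q}$ of them are needed to describe the memory. Only a fraction $\eta^2$ may be used, because the same map must also treat a fresh observation correctly. Balancing these demands gives $\eta^{r+q+2}\approx\varepsilon^r$ and a loss of order $\eta^2$.

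The lower bound also shows that good policies for the original problem must be steep.

**Proposition 1.** *Under the hypotheses of Theorem 3, every deterministic static policy with Lipschitz constant $\Lambda\ge1$ satisfies*
$$
J-J^*\gtrsim\Lambda^{-4r/(q+2)}
$$
*in the noise-free problem (2).*

*Proof.* Adding sensor noise changes $u_0$, $x_1$ and $u_1$ by $O(\Lambda^2\varepsilon)$ in $L^2$. Apply (20) with $T=2$. Since $\hat x_1=x_1$, (5) gives
$$
\varepsilon^\alpha\lesssim(J-J^*)+\Lambda^4\varepsilon^2
$$
for all small $\varepsilon$. Take $\varepsilon$ to be a sufficiently small constant times $\Lambda^{-4/(2-\alpha)}$, and use $\alpha/(2-\alpha)=r/(q+2)$. ∎

## V. Conclusion

We have characterized the controllable and observable plants, without process noise, for which static output feedback matches history-dependent control under every initial density with finite second moments. For generic plants, this holds exactly when more than half of the states are measured. The optimal static cost is then given by (17), and it is approached by globally stabilizing piecewise affine policies. For Gaussian initial states and a fixed horizon with the Riccati terminal cost, we also determined the exponent of the loss caused by Gaussian sensor noise in this regime.

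Several questions remain. We have not computed $J_{\rm stat}$ when $r=0$ and $q\ge1$, removed the logarithmic factor in Theorem 3, or treated process noise. Our results concern what static policies can achieve, and they do not show that gradient methods find the policies constructed here.

## Appendix

### A. Intermediate Lemmas

**Lemma 6.** *Fix a window controller. There are $\gamma\in(0,1)$ and $\theta_0>0$ with the following property. Let $\theta\le\theta_0$ and $t_*\le\infty$, and suppose that*
$$
\|\chi_{t+1}-\Phi_{\tau_t}(\chi_t)\|\le\theta\|\chi_t\|\qquad(t<t_*),
$$
*where $\tau_t=n-1$ for $2n-2\le t<t_*$. Then $\|\chi_t\|\lesssim\gamma^t\|\chi_0\|$ for $t\le t_*$.*

*If moreover $\tau_t=\min(t,n-1)$ for $t<t_*$, then $\|\chi_t-\chi_t^0\|\lesssim\theta\gamma^t\|\chi_0\|$ for $t\le t_*$, where $\chi^0$ is the unperturbed trajectory from $\chi_0$. The implicit constants depend only on the plant and the controller.*

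*Proof.* The map $\Phi_{n-1}$ is linear. After $n-1$ iterations its memory holds true data, and from then on $u=-K_sx$. All its trajectories therefore tend to zero, so it contracts a suitable norm $|\cdot|$ by a factor $\gamma_0<1$.

Fix $\gamma\in(\gamma_0,1)$. For small $\theta_0$, each perturbed step with counter $n-1$ contracts this norm by the factor $\gamma$. The other maps $\Phi_\tau$ are Lipschitz, fix the origin, and act only during the first $2n-2$ steps. This proves the first bound.

For the second bound, the difference is $O(\theta\|\chi_0\|)$ up to time $n-1$. After that,
$$
|\chi_{t+1}-\chi_{t+1}^0|\le\gamma_0|\chi_t-\chi_t^0|+O(\theta\gamma^t\|\chi_0\|).
$$
Summing this recursion proves the claim. ∎

**Lemma 7.** *The value of $J_T$ for the policy in Step 3 of Theorem 3 is the limit of the values of $J_T$ for ReLU networks with $O(\log(1/\varepsilon))$ units.*

*Proof.* The policy consists of a bounded number of affine maps, clippings, threshold tests and floors, and one selection between two vectors. A change of base uses a bounded number of floors. Since the observation is clipped first, all intermediate values are bounded by a fixed power of $1/\varepsilon$.

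After an integer shift, each floor can be computed with $O(\log(1/\varepsilon))$ threshold tests, by extracting binary digits one at a time as in [21]. Clipping is exactly representable by ReLU units. So is the product of a bit $\beta$ and a number $|s|\le M$, which equals
$$
\max\big(s-M(1-\beta),0\big)-\max\big(-s-M(1-\beta),0\big).
$$
Replace each test $\mathbf 1[s\ge0]$ by the ramp $\min(1,\max(0,1+s/\nu))$. The result is a ReLU network whose size is $O(\log(1/\varepsilon))$, independently of $\nu$.

For each fixed $s$, the ramp equals the test once $\nu$ is small enough. Only finitely many tests occur on a sample path of length $T$. On each path, the network therefore reproduces the policy exactly for all small $\nu$. Its output is clipped, so dominated convergence gives convergence of $J_T$ as $\nu\to0$. ∎

### B. Proof of Lemma 5

Almost every triple is controllable and observable, with $A$ invertible and $B$ and $C$ of full rank. For fixed $C$, the pair $(A_{12},B_1)$ is a surjective linear function of $(A,B)$. Hence, almost everywhere,
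$$
\operatorname{rank}A_{12}=\min(d,n-d),\qquad \operatorname{rank}[A_{12}\ \ B_1]=\min(d,n-d+m).
$$
This gives the formula for $r$.

Now fix $(A,B)$ and work in the original coordinates. The gain $K_s=H^{-1}B^\top PA$ has rank $\min(m,n)$ and does not depend on $C$. Its restriction to $\ker C$ has rank $\min(m,n-d)$ for almost every $C$, which gives the formula for $q$.

Finally, $A_F=A(I-Z\Pi)$, where
$$
Z=A^{-1}BK_s,\qquad \Pi=X_0C^\top(CX_0C^\top)^{-1}C .
$$
The nonzero eigenvalues of $Z$ are those of $K_sA^{-1}B=H^{-1}B^\top PB$, so the spectrum of $Z$ lies in $[0,1)$. In particular, $Z$ has a real invariant subspace $\mathcal V$ of dimension $d$.

Choose $C$ with $\operatorname{range}(X_0C^\top)=\mathcal V$. Then $\Pi$ is a projection onto $\mathcal V$, and $\det(I-Z\Pi)=\det(I-Z|_{\mathcal V})>0$. The determinant is a rational function of $C$, so it is nonzero for almost every $C$. Fubini's theorem completes the proof. ∎
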